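\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hilb}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\gC}{\mathfrak{g}_{\mathbb{C}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A short proof of approximate controllability for a quantum particle in a box with moving walls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

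\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Balmaseda, Lonigro and P\'erez-Pardo. It concerns a free quantum particle in a one-dimensional box whose length is varied while its center is displaced in proportion. If the proportionality constant is non-zero, every state can be steered arbitrarily close to every state of equal norm, with a prescribed final length. If it is zero, the same holds between states of equal, definite parity. Our controls are continuous, piecewise linear and arbitrarily slow. The proof combines the exact solution for walls in uniform motion with the periodicity of the free evolution in the box.
\end{abstract}

\section{Introduction}

Whether a finite-dimensional quantum system can be controlled is decided by a Lie algebra computation. In infinite dimension, exact controllability on the whole state space is generally out of reach~\cite{BMS}. One then either restricts to regular states or accepts an arbitrarily small error. For the second option, general criteria are available for bilinear systems with discrete spectrum~\cite{CMSB,BCCS,BCS}.

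Both options have been explored for a particle confined by moving walls. On an interval, exact controllability near eigenstates was obtained for a translating box~\cite{BC} and for a box with one moving wall~\cite{B}. In dimension two or higher, slow deformations of the domain give global approximate controllability~\cite{DJT}. On an interval, global approximate controllability is due to Balmaseda, Lonigro and P\'erez-Pardo~\cite[Theorem~2.9]{BLP}, with a parity restriction when the center of the box is fixed. Theirs is the only earlier proof of that theorem known to us. It introduces an auxiliary bilinear system with an unbounded interaction, removes its resonances by second-order analytic perturbation theory, and applies the criterion of~\cite{BCCS}. It then returns to the moving box through a stability theorem for time-dependent forms, using sawtooth controls with many jumps.

In this article we prove the theorem directly, see Theorem~\ref{thm:main}. When the walls move uniformly, the propagator is a free evolution between two multiplications by a quadratic phase. The free evolution is periodic. Hence, if the walls make a small excursion and come back after exactly one period, the unbounded part of the dynamics cancels. What is left is a product of three exponentials of bounded operators, which we differentiate with respect to the size of the excursion. A Fourier coefficient and a short induction finish the proof. No controllability criterion, perturbation theory, or existence or stability theorem for non-autonomous equations is invoked. The conclusion is also stronger, since our controls have no jumps.

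The individual ingredients are known. The exact solution goes back to Doescher and Rice~\cite{DR}; quadratic phases are also used in~\cite{B}, and piecewise linear periodic wall motions are studied in~\cite{DZ}. The Lie algebra of a strongly closed set of propagators is used in~\cite{Keyl,Lonigro}, and Lemma~\ref{lem:lie} is a version of~\cite[Proposition~2.4]{Keyl}. Selecting transitions by their frequency is the idea behind resonant control~\cite{BCCS,Chambrion}. The induction that disposes of resonances is the one used by Boscain, Caponigro and Sigalotti for a fixed well in an electric field~\cite[Section~2.5]{BCS}. Our contribution is the one-period excursion of Lemma~\ref{lem:tent}, which lets these ideas act on the moving box itself.

Section~\ref{sec:main} fixes the setting and states the theorem. The propagator is computed in Section~\ref{sec:existence}, controllability is proven in Section~\ref{sec:proof}, and Section~\ref{sec:conclusions} contains final comments.

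\section{Preliminaries and main result}\label{sec:main}

Scalar products are antilinear in the first argument, and $A^\dag$ is the adjoint of $A$. We set $\Omega_{\ell,d}=[d-\ell/2,d+\ell/2]$ and $\Omega=\Omega_{1,0}$. The spaces $L^2_\pm(\Omega_{\ell,d})$ consist of the functions that are even ($+$) or odd ($-$) about $d$. We write
\[
\hilb^+=\mathrm{H}^1_0(\Omega),\qquad \mathcal{D}=\mathrm{H}^2(\Omega)\cap\mathrm{H}^1_0(\Omega),\qquad p=-\ii\,\dd/\dd x,
\]
and $H_0=p^2$ is the Dirichlet Laplacian, with domain $\mathcal{D}$.

\subsection{Dynamics in the moving box}

Fix $\ell_0>0$ and $d_0,\delta\in\mathbb{R}$. A control $f:[0,T]\to(-\ell_0,\infty)$ determines the length and the center of the box by
\begin{equation}\label{eq:motion}
\ell(t)=\ell_0+f(t),\qquad d(t)=d_0+\delta f(t).
\end{equation}
The wavefunction obeys $\ii\partial_t\Phi=-\partial_x^2\Phi$ on $\Omega_{\ell(t),d(t)}$, with Dirichlet conditions. As in~\cite{DM,BLP}, this equation is given a meaning through the unitary maps
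\[
W_{\ell,d}:L^2(\Omega_{\ell,d})\to L^2(\Omega),\qquad (W_{\ell,d}\Phi)(x)=\sqrt{\ell}\,\Phi(\ell x+d).
\]
By the chain rule, the equation for $\Psi=W_{\ell(t),d(t)}\Phi$ is $\ii\dot\Psi=\tilde H(t)\Psi$, where
\begin{equation}\label{eq:H}
\tilde H(t)=\frac{1}{\ell(t)^2}H_0-\frac{\dot f(t)}{\ell(t)}V,\qquad V=\frac{(x+\delta)p+p(x+\delta)}{2}.
\end{equation}
This operator has domain $\mathcal{D}$, and its form on $\hilb^+$ is
\[
h_t(\Xi,\Psi)=\frac{1}{\ell(t)^2}\ip{p\,\Xi}{p\Psi}-\frac{\dot f(t)}{\ell(t)}\ip{\Xi}{V\Psi}.
\]
We use the notion of solution of~\cite[Section~2.1]{BLP}.

\begin{definition}
Let $\tilde U(t,s)$, $t,s\in[0,T]$, be a jointly strongly continuous family of unitary operators on $L^2(\Omega)$ with $\tilde U(t,s)\tilde U(s,u)=\tilde U(t,u)$. It is a \emph{weak solution} on a subinterval if, for all $t,s$ in that subinterval and all $\Psi_0\in\hilb^+$, the vector $\Psi(t)=\tilde U(t,s)\Psi_0$ lies in $\hilb^+$ and
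\begin{equation}\label{eq:weak}
\ii\frac{\dd}{\dd t}\ip{\Xi}{\Psi(t)}=h_t(\Xi,\Psi(t))\qquad\text{for all }\Xi\in\hilb^+.
\end{equation}
It is an \emph{admissible solution} if it is a weak solution on each open interval of some finite partition of $[0,T]$. We then denote it by $\tilde U_f$, and the corresponding admissible solution for the moving box is
\[
U_f(t,s)=W_{\ell(t),d(t)}^\dag\,\tilde U_f(t,s)\,W_{\ell(s),d(s)}.
\]
\end{definition}

\subsection{Approximate controllability in the moving box}

\begin{theorem}\label{thm:main}
Let $\ell_0,\ell_1,r>0$, $0<\eta<\ell_0$ and $d_0,\delta\in\mathbb{R}$. Set $\Delta\ell=\ell_1-\ell_0$ and $d_1=d_0+\delta\,\Delta\ell$. Let $\Phi_0\in L^2(\Omega_{\ell_0,d_0})$ and $\Phi_1\in L^2(\Omega_{\ell_1,d_1})$ have the same norm, and assume that either
\begin{itemize}
\item[(i)] $\delta\neq0$, or
\item[(ii)] $\delta=0$, and $\Phi_0,\Phi_1$ are both even or both odd about $d_0$.
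\end{itemize}
Then for every $\epsilon>0$ there are $T>0$ and a continuous piecewise linear function $f:[0,T]\to(-\ell_0,\infty)$ with
\[
f(0)=0,\qquad f(T)=\Delta\ell,\qquad |f|\leq\max\{\eta,|\Delta\ell|\},\qquad |\dot f|<r\ \text{ a.e.},
\]
such that the motion~\eqref{eq:motion} has a unique admissible solution $U_f$, and
\[
\|\Phi_1-U_f(T,0)\Phi_0\|<\epsilon.
\]
\end{theorem}

\begin{remark}
This contains~\cite[Theorem~2.9]{BLP}, where $\Delta d=d_1-d_0$ is given instead of $\delta$. For part~(i) of that theorem take $\delta=\Delta d/\Delta\ell$ if $\Delta d\cdot\Delta\ell\neq0$, and $\delta=1$ if $\Delta d=\Delta\ell=0$. For part~(ii) take $\delta=0$.

The amplitude bound stated there is $|f|<\ell_0$. Ours implies it whenever $\ell_1<2\ell_0$, and for $\ell_1\geq2\ell_0$ it contradicts $f(T)=\Delta\ell$. If that bound is required only almost everywhere, and jumps are allowed as in~\cite{BLP}, our proof gives it for every $\ell_1$. In Section~\ref{sec:three}, omit the final ramp, take $R=\id$, and redefine $f$ to be $\Delta\ell$ at the single instant $T$; this does not affect $\tilde U_f$.
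\end{remark}

The proof has three steps:
\begin{itemize}
\item[(a)] small excursions of the walls produce a family of bounded generators;
\item[(b)] these generate all special unitary transformations of finitely many levels;
\item[(c)] a final uniform motion brings the box to the prescribed position.
\end{itemize}

\section{Existence and explicit form of the solutions}\label{sec:existence}

Let $Q$ be the bounded operator of multiplication by $(x+\delta)^2/4$ on $L^2(\Omega)$.

\begin{proposition}\label{prop:exact}
Every continuous piecewise linear control $f$ has a unique admissible solution. On an interval where $f$ has constant slope $v$, it is given by
\begin{equation}\label{eq:exact}
\tilde U_f(t,s)=\e^{\ii v\ell(t)Q}\,\exp\Bigl(-\ii\,\frac{t-s}{\ell(t)\ell(s)}\,H_0\Bigr)\,\e^{-\ii v\ell(s)Q}.
\end{equation}
\end{proposition}

\begin{proof}
For real $a$, the operator $\e^{\ii aQ}$ preserves $\hilb^+$ and $\mathcal{D}$, and $\e^{\ii aQ}p\,\e^{-\ii aQ}=p-\frac a2(x+\delta)$. Squaring gives $\e^{\ii aQ}H_0\e^{-\ii aQ}=H_0-aV+a^2Q$ on $\mathcal{D}$. With $a=v\ell(t)$ we obtain
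\[
\tilde H(t)=\ell(t)^{-2}\,\e^{\ii v\ell(t)Q}H_0\,\e^{-\ii v\ell(t)Q}-v^2Q.
\]
In particular, $\tilde H(t)$ is self-adjoint and uniformly semibounded, with form domain $\hilb^+$. Since
\[
\frac{t-s}{\ell(t)\ell(s)}=\int_s^t\frac{\dd u}{\ell(u)^2},
\]
formula~\eqref{eq:exact} defines a unitary propagator. Differentiating it shows that $\Psi(t)=\tilde U_f(t,s)\Psi_0$ solves $\ii\dot\Psi=\tilde H(t)\Psi$ in $L^2(\Omega)$ whenever $\Psi_0\in\mathcal{D}$. The three factors in~\eqref{eq:exact} are strongly continuous and uniformly bounded on $\hilb^+$ as well. Hence the time-integrated form of~\eqref{eq:weak} extends by density to all $\Psi_0\in\hilb^+$, with a continuous integrand, and~\eqref{eq:exact} is a weak solution. Composing over the linear pieces of $f$ gives an admissible solution.

For uniqueness, let $\Psi(t)$ be a trajectory of any weak solution on an open interval where $f$ is linear. Let $\Xi(t)=\tilde U_f(t,s)\Xi_0$ with $\Xi_0\in\mathcal{D}$. In $L^2(\Omega)$, $\Xi$ is differentiable and $\Psi$ is continuous, so the product rule and~\eqref{eq:weak} give
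\[
\frac{\dd}{\dd t}\ip{\Xi(t)}{\Psi(t)}=\ii\ip{\tilde H(t)\Xi(t)}{\Psi(t)}-\ii h_t(\Xi(t),\Psi(t))=0.
\]
As $\mathcal{D}$ is dense, $\Psi(t)=\tilde U_f(t,s)\Psi(s)$. Strong continuity extends the equality of the two propagators across the finitely many partition points.
\end{proof}

\section{Proving controllability}\label{sec:proof}

Let $\hilb=L^2(\Omega)$ in case~(i). In case~(ii), let $\hilb$ be the space $L^2_\pm(\Omega)$ with the parity of $\Phi_0$ and $\Phi_1$; it reduces $H_0$ and $Q$, and hence all the propagators~\eqref{eq:exact}. From now on all operators are restricted to $\hilb$.

The eigenfunctions of $H_0$ are $\varphi_j=\sqrt2\sin(j\pi\xi)$, where $\xi=x+\frac12$, with eigenvalues $j^2\pi^2$, $j\geq1$. Those in $\hilb$ correspond to all $j$ in case~(i), and to all odd $j$ or all even $j$ in case~(ii). List them as $e_1,e_2,\dots$, with eigenvalues $E_1<E_2<\cdots$, and put $Q_{jk}=\ip{e_j}{Qe_k}$ and $P=2/\pi$. We need three facts:
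\begin{itemize}
\item[(F1)] every $E_n$ is an integer multiple of $2\pi/P$, so that $\e^{-\ii PH_0}=\id$;
\item[(F2)] the gaps $\omega_n=E_{n+1}-E_n$ are strictly increasing;
\item[(F3)] $Q_{n+1,n}\neq0$ for all $n\geq1$.
\end{itemize}
The first two are immediate. For the third, write $\varphi_j\varphi_k=\cos((j-k)\pi\xi)-\cos((j+k)\pi\xi)$ and integrate by parts twice. For $j\neq k$ this gives
\[
\ip{\varphi_j}{Q\varphi_k}=\frac{c}{\pi^2}\Bigl(\frac1{(j-k)^2}-\frac1{(j+k)^2}\Bigr),\qquad
c=\begin{cases}-\delta,& j-k\text{ odd},\\ 1/2,& j-k\text{ even}.\end{cases}
\]
This is non-zero for $j-k=1$ in case~(i), and for $j-k=2$ in case~(ii).

\subsection{Step one: small excursions of the walls}

A \emph{loop} is a continuous piecewise linear control $f$ on some interval $[0,T]$, with $f(0)=f(T)=0$, $|f|<\eta$ and $|\dot f|<r$ a.e. Let $\G$ be the strong closure, in the unitary group of $\hilb$, of the set of operators $\tilde U_f(T,0)$ with $f$ a loop. Loops can be concatenated, and multiplication of unitaries is strongly continuous, so $\G$ is closed under products. Define
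\[
\g=\{A\text{ bounded and skew-adjoint on }\hilb \;:\; \e^{sA}\in\G\text{ for all }s\in\mathbb{R}\}.
\]

\begin{lemma}\label{lem:lie}
\begin{itemize}
\item[(a)] Let $A$ be bounded and skew-adjoint. If $F(s)\in\G$ for small $|s|$, and $F(s)=\id+sA+o(s)$ in norm as $s\to0$, then $A\in\g$.
\item[(b)] $\g$ is a real Lie algebra, and it contains the strong limits of its bounded sequences.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For every real $s$, telescoping gives
\[
\|F(s/n)^n-\e^{sA}\|\leq n\,\|F(s/n)-\e^{sA/n}\|\longrightarrow0\qquad(n\to\infty).
\]
(b) Let $A,B\in\g$. Real multiples of $A$ are in $\g$ by definition, and $A+B\in\g$ by~(a) applied to $F(s)=\e^{sA}\e^{sB}$. If a bounded sequence $A_n\in\g$ converges strongly to $C$, then $C$ is skew-adjoint and the exponential series shows that $\e^{sA_n}\to\e^{sC}$ strongly. Thus $C\in\g$. Finally, $\e^{tA}B\e^{-tA}\in\g$, because its exponentials are $\e^{tA}\e^{sB}\e^{-tA}$. Therefore $[A,B]=\lim_n n(\e^{A/n}B\e^{-A/n}-B)\in\g$.
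\end{proof}

The next lemma is the heart of the proof. Set $Q(\tau)=\e^{\ii\tau H_0}Q\,\e^{-\ii\tau H_0}$.

\begin{lemma}\label{lem:tent}
For all $\tau\in[0,P]$ we have $\ii(Q(\tau)-Q)\in\g$.
\end{lemma}

\begin{proof}
At $\tau=0$ and $\tau=P$ the operator vanishes, so let $0<\tau<P$. For small $s$ of either sign, put $\ell_s=\ell_0+s$. Change the length uniformly from $\ell_0$ to $\ell_s$ in time $\tau\ell_0\ell_s$, and then uniformly back to $\ell_0$ in time $(P-\tau)\ell_0\ell_s$. The two slopes are $v$ and $-w$, where
\[
v=\frac{s}{\tau\ell_0\ell_s},\qquad w=\frac{s}{(P-\tau)\ell_0\ell_s},
\]
so this motion is a loop when $|s|$ is small. By~\eqref{eq:exact} and (F1), its propagator is
\begin{align*}
F(s)&=\bigl(\e^{-\ii w\ell_0Q}\,\e^{-\ii(P-\tau)H_0}\,\e^{\ii w\ell_sQ}\bigr)\bigl(\e^{\ii v\ell_sQ}\,\e^{-\ii\tau H_0}\,\e^{-\ii v\ell_0Q}\bigr)\\
&=\e^{-\ii w\ell_0Q}\;\e^{\ii(v+w)\ell_sQ(\tau)}\;\e^{-\ii v\ell_0Q}.
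\end{align*}
The three exponents in the last line are bounded operators of norm $O(s)$. Hence, in norm,
\[
F(s)=\id+\frac{s}{\ell_0}\Bigl(\frac1\tau+\frac1{P-\tau}\Bigr)\,\ii\bigl(Q(\tau)-Q\bigr)+O(s^2),
\]
and Lemma~\ref{lem:lie} applies.
\end{proof}

\subsection{Step two: control of finitely many levels}

Let $\mathrm{SU}(N)$ act on $\hilb_N=\operatorname{span}\{e_1,\dots,e_N\}$, and as the identity on $\hilb_N^\perp$.

\begin{proposition}\label{prop:su}
$\G$ contains $\mathrm{SU}(N)$ for every $N\geq2$.
\end{proposition}

\begin{proof}
The space $\gC=\g+\ii\g$ is a complex Lie algebra, closed under adjoints, whose skew-adjoint elements are exactly those of $\g$. For $n\geq1$ consider the strong Riemann integral
\[
B_n=\frac1P\int_0^P\e^{-\ii\omega_n\tau}\bigl(Q(\tau)-Q\bigr)\,\dd\tau.
\]
Split the exponential into a cosine and a sine. Lemmas~\ref{lem:tent} and~\ref{lem:lie}(b), applied to the Riemann sums, show that $B_n\in\gC$. Let $T_{jk}=\ip{e_k}{\cdot\,}e_j$ be the matrix units. Since $\ip{e_j}{Q(\tau)e_k}=\e^{\ii\tau(E_j-E_k)}Q_{jk}$, fact (F1) gives
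\[
B_n=\sum_{E_j-E_k=\omega_n}Q_{jk}T_{jk}.
\]
Only pairs with $k<j$ occur. If $j\geq n+1$, then $E_j-E_k\geq\omega_{j-1}\geq\omega_n$ by (F2), with equality throughout only for $(j,k)=(n+1,n)$. Thus
\begin{equation}\label{eq:triangular}
B_n\in Q_{n+1,n}T_{n+1,n}+\operatorname{span}\{T_{jk}:k<j\leq n\}.
\end{equation}

We claim that $T_{jk}\in\gC$ whenever $k<j\leq n$. For $n=1$ there is nothing to prove. If the claim holds for $n$, then $T_{n+1,n}\in\gC$ by~\eqref{eq:triangular} and (F3), and $T_{n+1,k}=[T_{n+1,n},T_{nk}]\in\gC$ for $k<n$. This completes the induction.

It follows that $\gC$ also contains $T_{kj}=T_{jk}^\dag$ and $T_{jj}-T_{kk}=[T_{jk},T_{kj}]$. Hence $\g$ contains every traceless skew-adjoint operator on $\hilb_N$, extended by zero. The exponentials of these operators exhaust $\mathrm{SU}(N)$.
\end{proof}

\subsection{Step three: reaching the final box}\label{sec:three}

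\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $T_1>|\Delta\ell|/r$. Let $R$ be the propagator~\eqref{eq:exact} of the ramp $t\mapsto t\,\Delta\ell/T_1$ over $[0,T_1]$. The vectors
\[
\Psi_0=W_{\ell_0,d_0}\Phi_0,\qquad\Psi_1=R^\dag W_{\ell_1,d_1}\Phi_1
\]
belong to $\hilb$ and have the same norm. Pick $N\geq2$ and $\Psi_0',\Psi_1'\in\hilb_N$ of that same norm, with $\|\Psi_i-\Psi_i'\|<\epsilon/3$ for $i=0,1$. Some $S\in\mathrm{SU}(N)$ maps $\Psi_0'$ to $\Psi_1'$, so $\|\Psi_1-S\Psi_0\|<2\epsilon/3$. By Proposition~\ref{prop:su}, there is a loop whose propagator $L$ satisfies $\|(L-S)\Psi_0\|<\epsilon/3$.

Let $f$ be this loop followed by the ramp. It satisfies all the stated constraints, and it has a unique admissible solution by Proposition~\ref{prop:exact}. Since $U_f(T,0)=W_{\ell_1,d_1}^\dag RL\,W_{\ell_0,d_0}$, we conclude that
\[
\|\Phi_1-U_f(T,0)\Phi_0\|=\|\Psi_1-L\Psi_0\|<\epsilon.\qedhere
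\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Once the propagator~\eqref{eq:exact} is known, the controllability theorem of~\cite{BLP} follows from the three elementary facts (F1)--(F3). The transfer between states is carried out by continuous motions of arbitrarily small amplitude and speed, and a single uniform motion then places the box. Every $\delta\neq0$ is allowed, including $\delta=\pm1/2$, for which one wall stays at rest.

The argument gives no useful bound on the control time. It also relies on the exact periodicity (F1), so it does not extend as it stands to general domains in higher dimension.

\begin{thebibliography}{99}
\small

\bibitem{BMS} J.~M. Ball, J.~E. Marsden, M. Slemrod, Controllability for distributed bilinear systems, \emph{SIAM J. Control Optim.} 20 (1982), 575--597.

\bibitem{BLP} A. Balmaseda, D. Lonigro, J.~M. P\'erez-Pardo, On global approximate controllability of a quantum particle in a box by moving walls, \emph{SIAM J. Control Optim.} 62 (2024), 826--852. Numbering and comparisons refer to the August 2022 version, arXiv:2208.13475.

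\bibitem{B} K. Beauchard, Controllability of a quantum particle in a 1D variable domain, \emph{ESAIM Control Optim. Calc. Var.} 14 (2008), 105--147.

\bibitem{BC} K. Beauchard, J.-M. Coron, Controllability of a quantum particle in a moving potential well, \emph{J. Funct. Anal.} 232 (2006), 328--389.

\bibitem{BCCS} U. Boscain, M. Caponigro, T. Chambrion, M. Sigalotti, A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule, \emph{Comm. Math. Phys.} 311 (2012), 423--455.

\bibitem{BCS} U. Boscain, M. Caponigro, M. Sigalotti, Multi-input Schr\"odinger equation: controllability, tracking, and application to the quantum angular momentum, \emph{J. Differential Equations} 256 (2014), 3524--3551. Numbering refers to arXiv:1302.4173.

\bibitem{Chambrion} T. Chambrion, Periodic excitations of bilinear quantum systems, \emph{Automatica} 48 (2012), 2040--2046.

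\bibitem{CMSB} T. Chambrion, P. Mason, M. Sigalotti, U. Boscain, Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 329--349.

\bibitem{DM} S. Di Martino, F. Anz\`a, P. Facchi, A. Kossakowski, G. Marmo, A. Messina, B. Militello, S. Pascazio, A quantum particle in a box with moving walls, \emph{J. Phys. A} 46 (2013), 365301.

\bibitem{DR} S.~W. Doescher, M.~H. Rice, Infinite square-well potential with a moving wall, \emph{Amer. J. Phys.} 37 (1969), 1246--1249.

\bibitem{DZ} C. Dong, J. Zhou, On the original Ulam's problem and its quantization, arXiv:2506.01684.

\bibitem{DJT} A. Duca, R. Joly, D. Turaev, Control of the Schr\"odinger equation by slow deformations of the domain, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 41 (2024), 511--553.

\bibitem{Keyl} M. Keyl, Quantum control in infinite dimensions and Banach--Lie algebras: pure point spectrum, arXiv:1812.09211.

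\bibitem{Lonigro} D. Lonigro, Rank-one quantum control in infinite dimensions with application to closed waveguides, arXiv:2612.48969.

\end{thebibliography}

\end{document}
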